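# A SHARP TRADE-OFF BETWEEN ACCURACY AND ORACLE COST FOR CONVEX PARETO FRONTS WITH MANY OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ unknown points approximate the Pareto front of a convex problem with $m$ objectives to accuracy $\delta$. We ask for a set of solutions which, for most weight vectors drawn from a given distribution, contains a point within $T\delta$ of the optimal weighted sum. Let $m\to\infty$, $k\ge m^4$ and $\ln q+\ln\ln k=o(\ln m)$. We prove that the best factor $T$ attainable with $k^q$ oracle calls is $(1+o(1))\ln m/\ln q$ if $q\to\infty$, and has order $\ln m$ if $q\geq 9$ is fixed. The upper bound is attained by merging weights of small Bregman information, using only weighted sums. The lower bound holds for randomized methods that solve convex scalarizations exactly and use derivatives of every order, even for smooth strongly convex objectives on a box.

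**Keywords.** Bregman distances; Convex multiobjective optimization; Newton method; Oracle complexity; Pareto front.

## 1. INTRODUCTION

A descent method for multiobjective optimization produces one point of the Pareto front. This is true of the Newton method of Fliege, Graña Drummond and Svaiter [11], and of the interior method of Ansary and Dutta [2], who regularize the Newton model by a Bregman distance in the spirit of Doikov and Nesterov [9]. The recent global rates of Wu, Wang and Hu [20] also concern a single point. To obtain the front, Ansary and Dutta restart their method from many initial points. They observe that its multipliers act as weights, and they compare it with the weighted sum method. Two questions lie behind this comparison. How good a representation of the front can a given amount of work buy? Can derivatives and automatically generated weights buy a better one than weighted sums?

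The worst-case bounds for outer approximation methods [1, 3] are exponential in the number $m$ of objectives, because a curved front needs that many points. For large $m$, one should therefore compare a method with the best approximation of the particular front. Clarkson [6] made such a comparison for explicitly given polytopes, and Diakonikolas and Yannakakis [8] made it for a fixed number of objectives with a weighted sum oracle. Daskalakis, Diakonikolas and Yannakakis [7] bounded the number of oracle calls relative to the optimal size for two objectives. Related work includes the adaptive parametric algorithm of [15] and regret-minimizing subsets of an explicit list [14]. To our knowledge, the accuracy attainable with a number of calls polynomial in both $m$ and the optimal size has not been determined.

We determine it in the following setting. Some $k$ feasible points approximate the front to accuracy $\delta$. A method knows $k$ and $\delta$, but not these points. It returns a set of solutions, which is tested on a weight vector drawn from a given distribution. Let $T(m,k,q)$ be the smallest factor by which $\delta$ must be enlarged if the method is to pass this test with probability at least $1/2$ at cost $k^q$. Theorem 4.2 shows that

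$$T(m,k,q)=(1+o(1))\,\frac{\ln m}{\ln q}\tag{1.1}$$

when $m,q\to\infty$, $k\ge m^4$ and $\ln q+\ln\ln k=o(\ln m)$. For fixed $q\ge9$, under the same conditions on $k$, the factor has order $\ln m$.

The upper bound uses weighted sums alone. For fixed $0<\alpha\le 1/2$, it serves all but a fraction $\alpha$ of the weights with $O(k)$ solutions and a factor $O(\ln m+\ln\ln(km))$, at polynomial cost. The lower bound allows Newton steps, Bregman proximal steps, Chebyshev scalarizations and randomization, and it allows the method to return as many points as its budget permits. In the regime (1.1), therefore, none of these devices improves even the leading constant. The random test cannot be replaced by a test on all weights: Proposition 5.1 shows that every finite factor then has exponential cost. Our lower bounds are asymptotic in $m$ and concern black-box methods. They place no bound on the conditioning of the objectives.

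Several ingredients come from earlier work. Bregman information is due to Banerjee et al. [4], and agglomerative merging by this quantity was studied in [18]. The logarithmic accumulation of Jensen gaps is familiar from the Hyers–Ulam theorem [13]. We pass from a sample to its distribution by the arguments of [5, 19]. The lower bound hides a random instance behind a symmetric one, as in [17], and uses local smoothing, as in [12]. Its random sets of geometrically varying density are suggested by probabilistic counting [10].

## 2. PRELIMINARIES, REGRET, AND BREGMAN DISTANCES

Let $m\ge2$ and consider

$$\min_{x\in\bar S}F(x)=(f_1(x),\dots,f_m(x)),\tag{MOP}$$

where $\bar S$ is a nonempty compact convex set and the $f_j$ are finite convex functions. Vector inequalities are componentwise. We write $e$ for the vector of ones, $e_j$ for the unit vectors, $\mathbf 1_I$ for the indicator vector of an index set $I$, and $\|\cdot\|$ for the Euclidean norm. The simplex of weights is $\Delta=\{w\in\mathbb R^m_+:\langle w,e\rangle=1\}$. Put

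$$\varphi(w)=\min_{x\in\bar S}\langle w,F(x)\rangle,\qquad D(x,w)=\langle w,F(x)\rangle-\varphi(w).$$

We call $D(x,w)\geq 0$ the *regret* of $x$ at $w$. If $x$ solves the weighted sum problem for $w'$, then $F(x)$ is a supergradient of the concave function $\varphi$ at $w'$, and

$$D(x,w)=\varphi(w')+\langle F(x),w-w'\rangle-\varphi(w).$$

Thus regret is the Bregman distance generated by $-\varphi$.

A finite set $A\subset\bar S$ is a *$\delta$-approximation* if $\min_{x\in A}D(x,w)\le\delta$ for every $w\in\Delta$. By the minimax theorem, this means that for every $x\in\bar S$ some convex combination of $F(A)$ is at most $F(x)+\delta e$. It is the additive form of the notion in [7, 8]. For $\delta>0$, let $\mathcal P(m,k,\delta)$ be the class of problems that have a $\delta$-approximation with at most $k$ points.

A method knows $\bar S$ and learns about $F$ through *queries*. A query is a continuous convex function $\Psi:\mathbb R^m\times\bar S\to\mathbb R$ that is nondecreasing in its first argument. The oracle returns the solution $x$ of least norm of

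$$\min_{x\in\bar S}\Psi(F(x),x),$$

together with $F(x)$ and all derivatives of $F$ at $x$ that exist. Weighted sums and Chebyshev scalarizations are queries. The choice $\Psi=\|x-x^0\|^2$ evaluates $F$ and its derivatives at any prescribed $x^0\in\bar S$. In particular, each Newton subproblem in [2] and each trial step of its line search needs at most one query.

Methods may be adaptive and randomized, and computation between queries is free. A method has *cost* $Q$ if, on every input, the number of queries plus the number of returned points is at most $Q$.

Finally, $T(m,k,q)$ is the infimum of the numbers $T$ with the following property. For every $\bar S$, every $\delta>0$ and every probability distribution $\pi$ on $\Delta$, there is a method of cost $k^q$ whose output $A$ satisfies

$$\Pr\Big[\min_{x\in A}D(x,w)\le T\delta\Big]\ge\frac12$$

on every problem in $\mathcal P(m,k,\delta)$ with feasible set $\bar S$. The probability is over the random choices of the method and an independent $w\sim\pi$.

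## 3. BREGMAN INFORMATION AND THE MERGING OF WEIGHTS

For weights $u_1,\dots,u_g$ with mean $\bar u$, linearity gives

$$\varphi(\bar u)-\frac1g\sum_{i=1}^g\varphi(u_i)=\min_{x\in\bar S}\frac1g\sum_{i=1}^gD(x,u_i).$$

This Jensen gap is the Bregman information of the group. One additional weighted sum therefore tells us whether a single solution serves the group well on average. Moreover, $\bar u$ is again a weight, so the test can be repeated on groups of groups.

**Basic Assumptions:**

- **B1):** The problem belongs to $\mathcal P(m,k,\delta)$, and $k$ and $\delta$ are known.
- **B2):** A solver, given by a Borel map $w\mapsto x(w)\in\bar S$, satisfies $D(x(w),w)\le\zeta$ for all $w$, where $\zeta\ge0$ is known.
- **B3):** Independent samples from $\pi$ are available.

The oracle of Section 2 satisfies B2 with $\zeta=0$. Define the computable quantities

$$\hat\varphi(w)=\langle w,F(x(w))\rangle,\qquad \hat D(x,w)=\langle w,F(x)\rangle-\hat\varphi(w)+\zeta .$$

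Then $\varphi\le\hat\varphi\le\varphi+\zeta$ and $\hat D\ge D\ge0$. Fix an integer $g\ge2$. We call $u_1,\dots,u_g$ *mergeable* if

$$\hat\varphi(\bar u)-\frac1g\sum_{i=1}^g\hat\varphi(u_i)\le\delta+\zeta.\tag{3.1}$$

**Lemma 3.1.** *Under B1 and B2, every list of $(g-1)k+1$ weights contains $g$ mergeable entries.*

*Proof.* Assign each entry to a point of a $k$-point $\delta$-approximation whose regret at that entry is at most $\delta$. Some point $x$ receives $g$ entries $u_1,\dots,u_g$. Hence

$$\hat\varphi(\bar u)\le\langle\bar u,F(x)\rangle+\zeta\le\frac1g\sum_i\varphi(u_i)+\delta+\zeta\le\frac1g\sum_i\hat\varphi(u_i)+\delta+\zeta.\qquad\square$$

**Lemma 3.2.** *Assume B1 and B2. Let $t\ge1$ be an integer, and let $n=2kg^t$ weights be given with their values $\hat\varphi$. With at most $n(3k)^g$ further calls to the solver, one can find a point $x$ and $g$ᵗ entries of the list over which the mean of $\hat D(x,\cdot)$ is at most $t(\delta+2\zeta)$.*

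*Proof.* Place the given weights at level $0$, and process the levels $i=0,\dots,t-1$ in turn. While level $i$ has at least $(g-1)k+1$ entries, take that many and search their $g$-element subsets for a mergeable one. Remove its entries and place their mean at level $i+1$. Lemma 3.1 guarantees that the search succeeds.

Let $n_i$ be the total number of entries placed at level $i$. At most $(g-1)k$ remain unmerged, so $n_{i+1}+k\ge(n_i+k)/g$. It follows that $n_t\ge1$. There are at most $n/g+n/g^2+\dots\le n$ merges, and each uses at most $\binom{gk}{g}\le(3k)^g$ calls.

An entry $u$ at level $t$ is the mean of $g^t$ original entries $w_i$. Summing (3.1) over the levels gives

$$\hat\varphi(u)-g^{-t}\sum_i\hat\varphi(w_i)\le t(\delta+\zeta).$$

For $x=x(u)$, the mean of $\hat D(x,w_i)$ equals the left side plus $\zeta$. This is at most $t(\delta+2\zeta)$. $\square$

Each level multiplies the size of a group by $g$, but only adds to its regret. We next show that a group of size slightly larger than $m$ already represents a substantial part of the distribution. For fixed $\varepsilon$, put

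$$W(x)=\{w\in\Delta:\hat D(x,w)\le\varepsilon\}.$$

**Lemma 3.3.** *Let $w_1,\dots,w_n$ be independent with law $\rho$, let $x$ be a measurable function of this sample, and let $b>0$. The probability that $W(x)$ contains at least $b$ sample entries while $\rho(W(x))\le b/(8n)$ is at most $2(2n+1)^m\exp(-b/8)$.*

*Proof.* Draw a second independent sample of size $n$. On the event in question, Markov's inequality shows that $W(x)$ contains at most $b/4$ entries of the second sample with conditional probability at least $1/2$.

Condition on the $n$ unordered pairs formed by corresponding entries of the two samples. For fixed $w$, membership in $W(x)$ is an affine inequality in $F(x)\in\mathbb R^m$. The sets $W(x)$ therefore cut out at most $\sum_{i\le m}\binom{2n}{i}\le(2n+1)^m$ subsets of the $2n$ entries.

Fix such a subset. Suppose it contains both members of $d$ pairs and exactly one member of $c$ pairs. Its counts in the two samples are $d+c-Y$ and $d+Y$, where $Y$ is binomial with parameters $c$ and $1/2$. If the first count is at least $b$ and the second is at most $b/4$, then $c\ge3b/4$ and $Y\le c/5$. By Hoeffding's inequality, this has probability at most $\exp(-0.18c)\le\exp(-b/8)$. A union bound finishes the proof. $\square$

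### 3.1. An algorithm for fronts with a small approximation

Choose $\eta,\alpha\in(0,1/2]$ and set

$$Z=\frac{kgm}{\eta},\qquad s=\frac{50\,m\ln Z}{\eta},\qquad t=\lceil\log_gs\rceil,\qquad n=2kg^t,$$

$$N=\Big\lceil\frac{64\,k\ln(1/\alpha)}{\eta}\Big\rceil,\qquad \varepsilon=\frac{t(\delta+2\zeta)}{1-\eta}.$$

**Algorithm 1: (Merging of weights)**

**Step 1:** Set $A=\emptyset$. Perform Steps 2–4 a total of $N$ times, and then return $A$.

**Step 2:** Draw $\lceil2n/\alpha\rceil$ weights from $\pi$ and call the solver for each. Discard those in $\bigcup_{x\in A}W(x)$. If fewer than $n$ remain, end this round.

**Step 3:** Apply the procedure of Lemma 3.2 to the first $n$ remaining weights. If a search fails, which is impossible under B1, end this round.

**Step 4:** Add the resulting point to $A$.

**Theorem 3.1.** *Under B1–B3, Algorithm 1 returns at most $N$ points and makes at most $N\big(\lceil2n/\alpha\rceil+n(3k)^g\big)$ calls to the solver. With probability at least $1-\alpha$,*

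$$\pi\Big\{w:\min_{x\in A}D(x,w)>\varepsilon\Big\}\le\alpha.$$

*If $\zeta=0$, all returned points are weak Pareto minimizers.*

*Proof.* The counts follow from Lemma 3.2. If $\zeta=0$, each returned point solves a weighted sum problem, which gives the last assertion.

Let $U_i$ be the set of weights outside $\bigcup_{x\in A}W(x)$ after $i$ rounds, and put $r_i=\pi(U_i)$. Condition on the first $i$ rounds and suppose that $r_i>\alpha$. The expected number of weights retained in Step 2 is at least $2n$. By Chernoff's inequality, fewer than $n$ remain with probability at most $\exp(-n/4)\le1/4$. Given that enough remain, the first $n$ are independent with law $\rho=\pi(\,\cdot\mid U_i)$.

Let $x$ be the point found in Step 3. By Lemma 3.2, Markov's inequality and $\hat D\ge0$, the set $W(x)$ contains at least $b=\eta g^t$ of these weights. We have $b\ge50m\ln Z$. Since $Z\ge8$, we also have

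$$2n+1\le5kgs=250Z\ln Z\le Z^5.$$

The probability in Lemma 3.3 is therefore at most $2Z^{-5m/4}\le1/4$. Outside that event, $\rho(W(x))>b/(8n)=\eta/(16k)$.

Thus $r_{i+1}\le(1-\eta/(16k))r_i$ with conditional probability at least $1/2$. Since $r_i$ never increases,

$$\mathbb E\big[r_{i+1}\mathbf 1_{\{r_{i+1}>\alpha\}}\big]\le\Big(1-\frac{\eta}{32k}\Big)\mathbb E\big[r_i\mathbf 1_{\{r_i>\alpha\}}\big].$$

Hence $\Pr[r_N>\alpha]\le\alpha^{-1}\exp(-\eta N/(32k))\le\alpha$. As $D\le\hat D$, the result follows. $\square$

If $\pi$ is uniform on a finite list, taking $\alpha$ below the reciprocal of its length serves every weight on the list with probability at least $1-\alpha$. The theorem also gives a polynomial bound in Newton steps.

**Corollary 3.1.** *Assume B1 and B3, with $\delta,\alpha\le1/2$ and $0\le F\le e$ on $\bar S$. Suppose that a $\nu$-self-concordant barrier for $\{(x,y):x\in\bar S,\ F(x)\le y\le2e\}$ and its analytic center are given. Then*

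$$O\Big(\sqrt\nu\,\ln(\nu/\delta)\;k^2m\ln(km)\,\ln(1/\alpha)\,(k^2+1/\alpha)\Big)$$

*Newton steps produce $O(k\ln(1/\alpha))$ points for which the conclusion of Theorem 3.1 holds with $\varepsilon=O\big(\delta(\ln m+\ln\ln(4km))\big)$.*

*Proof.* Path following from the analytic center minimizes a linear function of variation at most $2$ to accuracy $\delta$ in $O(\sqrt\nu\ln(\nu/\delta))$ Newton steps [16]. This provides B2 with $\zeta=\delta$. Apply Theorem 3.1 with $g=2$ and $\eta=1/2$. $\square$

## 4. THE LOWER BOUND

We construct a fixed reference problem and a random problem that has a small approximation. Near any prescribed point, the two problems coincide with overwhelming probability. A method then behaves as if it were solving the reference problem, whose front has no small approximation.

For a nonempty compact set $E\subset\mathbb R^m$, write $E^+=\operatorname{conv}E+\mathbb R^m_+$ and

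$$\sigma_E(w)=\min_{y\in E}\langle w,y\rangle,\qquad \chi_E(x)=\max_{w\in\Delta}\big(\sigma_E(w)-\langle w,x\rangle\big).$$

By separation, $\chi_E(x)$ is the least real $c$ with $x+ce\in E^+$. The function $\chi_E$ is convex and $1$-Lipschitz in the maximum norm.

**Lemma 4.1.** *Let $B\subset\mathbb R^m$ be nonempty and compact. Let $V\subset\mathbb R^m$ be a random nonempty set of at most $k$ points that takes finitely many values. Let $\bar S$ be a box containing $B$ and every value of $V$. Suppose that $H,\beta>0$ satisfy*

- *(a) $\Pr[b+He\notin V^+]\le\beta$ for each $b\in B$;*
- *(b) $\Pr[\sigma_V(w)<\sigma_B(w)+2]\le\beta$ for each $w\in\Delta$.*

*Then there are maps $\bar F,F_V:\mathbb R^m\to\mathbb R^m$ with strongly convex $C^\infty$ components, where $\bar F$ is not random, such that:*

- *(i) $V$ is an $(H+2)$-approximation for $F_V$ on $\bar S$, and $F_V(v)\le v+e$ for $v\in V$;*
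- *(ii) $\bar F(\bar S)\subset B^+$, and $\bar F(b)\le b+2e$ for $b\in B$;*
- *(iii) for each $x\in\bar S$, the maps $F_V$ and $\bar F$ agree near $x$ with probability at least $1-(m+2)\beta$.*

*Proof.* Let $\kappa_\gamma$ be an even smooth probability density supported in $[-\gamma,\gamma]^m$. The convolution $\tau=\chi_B*\kappa_1$ is smooth and convex, and $\chi_B\le\tau\le\chi_B+1$. Put

$$\omega(x)=-\nabla\tau(x)\in\Delta,\qquad y(x)=x+\tau(x)e\in B^+.$$

The tangent plane of $\tau$ at $x$ is $z\mapsto\langle\omega(x),y(x)-z\rangle$. Since $\tau\le1$ on $B$,

$$\langle\omega(x),y(x)\rangle\le\sigma_B(\omega(x))+1.\tag{4.1}$$

Define $\Gamma_V(x)=\sigma_V(\omega(x))-\langle\omega(x),y(x)\rangle$. If $\Gamma_V(x)\ge0$, the tangent plane at $x$ lies below $\chi_V$. Let $\psi_V$ be the supremum of all these planes and of the function $\chi_V-H-1$. It is convex and $1$-Lipschitz in the maximum norm, and

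$$\chi_V-H-1\le\psi_V\le\chi_V.\tag{4.2}$$

Every tangent plane of $\tau$ lies below $\tau$. Hence

$$\psi_V(x)=\tau(x)\quad\text{if }\ \Gamma_V(x)\ge0\ \text{ and }\ \chi_V(x)\le\tau(x)+H+1.\tag{4.3}$$

Choose $\gamma\in(0,1/4]$ so small that $\gamma(1+\|x\|^2)\le1$ on $\bar S$, and that $|\Gamma_V(x')-\Gamma_V(x)|\le1$ whenever $x\in\bar S$ and $\|x'-x\|_\infty\le2\gamma$. One $\gamma$ works for all of the finitely many values of $V$, by uniform continuity. Set

$$F_V(x)=x+\big((\psi_V*\kappa_\gamma)(x)+\gamma\|x\|^2\big)e,\qquad \bar F(x)=x+\big((\tau*\kappa_\gamma)(x)+\gamma\|x\|^2\big)e.$$

The components are smooth and strongly convex. On $\bar S$, we have

$$x+\psi_V(x)e\le F_V(x)\le x+(\psi_V(x)+1)e,$$

and the same bounds hold for $\bar F$ with $\tau$ in place of $\psi_V$. This proves (ii). By (4.2), we get $F_V(v)\le v+e$ for $v\in V$, and $\langle w,F_V(x)\rangle\ge\sigma_V(w)-H-1$ for all $x\in\bar S$ and $w\in\Delta$. This proves (i).

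For (iii), fix $x\in\bar S$. By Carathéodory's theorem, $y(x)$ is at least a convex combination of $m+1$ points of $B$. By (a), with probability at least $1-(m+1)\beta$ we have $y(x)+He\in V^+$, that is, $\chi_V(x)\le\tau(x)+H$. By (b) and (4.1), we have $\Gamma_V(x)\ge1$ with probability at least $1-\beta$. When both events occur, the conditions in (4.3) hold throughout the cube of radius $2\gamma$ about $x$. The two maps then agree on the cube of radius $\gamma$. $\square$

**Lemma 4.2.** *In the setting of Lemma 4.1, run a method of cost $Q$ on $\bar F$ and on $F_V$, with the same random choices, independent of $V$. With probability at least $1-Q(m+2)\beta$, both runs return the same set and the two maps agree on it.*

*Proof.* Fix the random choices. The run on $\bar F$ determines at most $Q$ points, namely the oracle's answers and the returned points. These do not depend on $V$. By (iii), the two maps agree near all of them with the stated probability.

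On this event, suppose that the runs have agreed up to a query $\Psi$, and let $x$ be the answer for $\bar F$. The convex functions $\Psi(\bar F(\cdot),\cdot)$ and $\Psi(F_V(\cdot),\cdot)$ agree near $x$. Thus $x$ minimizes both, and their solution sets agree near $x$. These sets are convex, so $x$ has least norm in both. The reported values and derivatives also coincide. Induction completes the proof. $\square$

We now choose $B$ and $V$. Put $C=40000$. Let $q\ge1$ and $k\ge m^4$ satisfy $Cq\ln k\le m$, and define

$$L=\lceil(q+4)\ln k\rceil,\qquad\lambda=4\ln m,\qquad H=\ln(240q)+3.$$

Note that $L\le6q\ln k\le m$. The *scales* are the numbers $a=L,2L,4L,\dots$, up to and including the first one that is at least $m$. The reference set is

$$B=\big\{\lambda(e-u)+(\ln a)e:\ a\text{ a scale},\ u\in[0,1]^m,\ \|u\|^2\le a\big\}.$$

Such a point lowers about $a$ chosen objectives by $\lambda$, at the price of adding $\ln a$ to every objective.

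For each scale $a$, let $p=(\ln k)/(10a)$. For large $m$, we have $1/(2m)\le p\le1/2$. Draw $L$ independent batches, each consisting of $K=\lceil200m^2\lambda^2k^{1/5}\rceil$ independent points

$$v=\frac\lambda p\,\xi+(\ln a+H-1)e,\tag{4.4}$$

where the coordinates of $\xi$ are independent Bernoulli variables with parameter $p$. Let $V$ consist of all these points. There are $O(\ln m)$ scales, so $|V|=O(m^3(\ln m)^3k^{1/5})$. Since $k\ge m^4$, this is at most $k$ for large $m$.

**Lemma 4.3.** *For all sufficiently large $m$, these sets satisfy (a) and (b) of Lemma 4.1 with $\beta=k\exp(-L)$.*

*Proof.* (a) Fix $b=\lambda(e-u)+(\ln a)e\in B$, and consider one batch at scale $a$. Let $R(\xi)$ be the likelihood ratio of independent Bernoulli variables with parameters $p(1-u_i)$ to those with parameter $p$. Then $\mathbb ER=1$ and $\mathbb E[R\xi_i/p]=1-u_i$. By independence,

$$\mathbb ER^2=\prod_{i=1}^m\Big(1+\frac{pu_i^2}{1-p}\Big)\le\exp(2pa)=k^{1/5},\qquad \mathbb E\big[(R\xi_i/p)^2\big]\le\frac{k^{1/5}}p.$$

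Put $\theta=1/(4\lambda)$. By Chebyshev's inequality, the batch means of the $m+1$ variables $R$ and $R\xi_i/p$ are all within $\theta$ of their expectations, except with probability at most

$$\frac{(m+1)k^{1/5}}{pK\theta^2}\le\frac{64}{200}<\exp(-1).$$

For a successful batch, the $R$-weighted average of $\xi_i/p$ is at most

$$\frac{1-u_i+\theta}{1-\theta}\le1-u_i+\frac1\lambda.$$

The corresponding convex combination of the points (4.4) is at most $b+He$. All $L$ batches fail with probability at most $\exp(-L)$.

(b) Fix $w\in\Delta$ and a scale $a$, and put $r=2L/p$. We claim that there is $u\in[0,1]^m$ with $\|u\|^2\le r$ such that

$$\Pr\big[\langle w,\xi\rangle/p<\langle w,e-u\rangle\big]\le\exp(-L).\tag{4.5}$$

If $w$ has at most $r$ positive entries, take the indicator of its support. Otherwise, choose $\mu>0$ so that $u_i=\min\{1,\mu w_i\}$ satisfies $\|u\|^2=r$. Whenever $\mu w_i\ne u_i$, we have $\mu w_i>u_i=1$ and $\xi_i/p-1+u_i\ge0$. Therefore

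$$\mu\langle w,\xi/p-e+u\rangle\ge\langle u,\xi/p-e+u\rangle=\langle u,\xi\rangle/p-\langle u,e\rangle+r.$$

The event in (4.5) thus implies $\langle u,\xi\rangle<p\langle u,e\rangle-pr$. On the other hand,

$$\mathbb E\exp(-\langle u,\xi\rangle)\le\exp\Big(p\sum_i\big(\exp(-u_i)-1\big)\Big)\le\exp\big(-p\langle u,e\rangle+pr/2\big).$$

Markov's inequality bounds the probability by $\exp(-pr/2)=\exp(-L)$, which proves the claim.

Since $\|u\|^2\le\min\{r,m\}$ and $r\ge L$, some scale $a'$ satisfies $\|u\|^2\le a'\le2r\le240qa$. Consequently,

$$\sigma_B(w)\le\lambda\langle w,e-u\rangle+\ln a+\ln(240q).$$

Outside the event in (4.5), the point (4.4) therefore satisfies $\langle w,v\rangle\ge\sigma_B(w)+2$. A union bound over the at most $k$ sampled points proves (b). $\square$

**Theorem 4.1.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $k\ge m^4$, $q\ge1$ and $Cq\ln k\le m$, where $C=40000$. Set $\delta=\ln(Cq)$. There are a box $\bar S$ and a distribution $\pi$ such that every method of cost $k^q$ satisfies*

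$$\Pr\Big[\min_{x\in A}D(x,w)\le\ln\frac{m}{Cq\ln k}\Big]\le\frac1k$$

*on some problem in $\mathcal P(m,k,\delta)$ with strongly convex $C^\infty$ objectives on $\bar S$. In particular,*

$$T(m,k,q)\ge\frac{\ln\big(m/(Cq\ln k)\big)}{\ln(Cq)}.\tag{4.6}$$

*Proof.* Apply Lemmas 4.1 and 4.3. Since $H+2\le\ln(Cq)$, every $F_V$ belongs to $\mathcal P(m,k,\delta)$. Let $\pi$ be the law of

$$w=\frac1L\big(e_{i_1}+\dots+e_{i_L}\big),$$

where the indices are independent and uniform in $\{1,\dots,m\}$. Write $Q=k^q$, and take $w$ independent of $V$ and of the method.

First we bound the optimal value. If $u$ is the indicator of the support of $w$, then $b^*=\lambda(e-u)+(\ln L)e$ belongs to $B$, and $\langle w,b^*\rangle=\ln L$. By Lemma 4.1(ii) and (iii), the problem $F_V$ has

$$\varphi(w)\le\ln L+2\tag{4.7}$$

except with probability at most $(m+2)\beta$.

Next fix any $b=\lambda(e-u)+(\ln a)e\in B$. We claim that

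$$\Pr_w\big[\langle w,b\rangle<\ln(m/256)\big]\le4^{-L}.\tag{4.8}$$

This is clear if $a\ge m/256$. Otherwise, the set $I=\{i:u_i\ge1/2\}$ has at most $4a<m/64$ elements. At least half of the $L$ indices fall in $I$ with probability at most $2^L64^{-L/2}=4^{-L}$. If this does not happen, then $\langle w,b\rangle\ge\lambda/4=\ln m$, as required.

Let $\bar A$ be the output of the run on $\bar F$. It is independent of $w$. For each $x\in\bar A$, the vector $\bar F(x)$ is at least a convex combination of $m+1$ points of $B$. By (4.8),

$$\min_{x\in\bar A}\langle w,\bar F(x)\rangle\ge\ln(m/256)$$

except with probability at most $Q(m+1)4^{-L}$. Lemma 4.2 transfers this bound to the run on $F_V$. Together with (4.7), it shows that every returned point has regret at least

$$\ln\frac m{256}-\ln L-2>\ln\frac{m}{Cq\ln k}.$$

Since $\exp(-L)\le k^{-q-4}$, the total exceptional probability is at most

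$$(Q+1)(m+2)\beta+Q(m+1)4^{-L}\le\frac3{k^2}\le\frac1k.$$

This is an average over $V$, so the same bound holds for some value of $V$. $\square$

The two bounds now match.

**Theorem 4.2.** *Let $m\to\infty$, with $k\ge m^4$, $q\ge9$ and $\ln q+\ln\ln k=o(\ln m)$. Then*

$$(1-o(1))\frac{\ln m}{\ln(Cq)}\le T(m,k,q)\le(1+o(1))\frac{\ln m}{\ln\lfloor(q-5)/2\rfloor}.$$

*In particular, $T(m,k,q)=\Theta(\ln m)$ for fixed $q$, and (1.1) holds if $q\to\infty$. The upper bound needs only weighted sum queries.*

*Proof.* The lower bound is (4.6). For the upper bound, run Algorithm 1 with

$$\zeta=0,\qquad\alpha=1/4,\qquad\eta=1/\ln m,\qquad g=\lfloor(q-5)/2\rfloor.$$

For large $m$, both $N$ and $n$ are at most $k^2$. The cost is therefore at most $3k^4(3k)^g\le k^{2g+5}\le k^q$. By Theorem 3.1, a random weight has regret at most $\varepsilon$ with probability at least $9/16$. Finally, $\ln s=(1+o(1))\ln m$ and $\ln g=o(\ln m)$, so $\varepsilon/\delta=(1+o(1))\ln m/\ln g$. $\square$

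**Remark 4.1.** For $k\ge m^4$ polynomial in $m$, a bounded factor has stretched exponential cost. Indeed, by (4.6), the inequality $T(m,k,q)\le T_0$ requires $Cq\ge(m/\ln k)^{1/(T_0+1)}$. Conversely, fix an integer $t_0\geq 1$ and $\eta\in(0,1/2]$. Algorithm 1 with $g=\lceil(m\ln^2m)^{1/t_0}\rceil$, $\zeta=0$ and $\alpha=1/4$ attains the factor $t_0/(1-\eta)$ at cost $\exp(m^{1/t_0+o(1)})$.

**Remark 4.2.** If $k<m^4$, repeating an objective shows that Theorem 4.1 applies with $\lfloor k^{1/4}\rfloor$ in place of $m$. Hence the optimal factor at polynomial cost has order $\ln m$ whenever $k$ lies between two fixed positive powers of $m$. We do not determine the optimal factor when $k=m^{o(1)}$.

## 5. EXAMPLES

**Random weights without merging.** Solving weighted sums at sampled weights and keeping all the solutions gives no comparable guarantee. Let $m$ be even, let $F(x)=x$, and let

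$$\bar S=\operatorname{conv}\big(\{0\}\cup\{\mathbf 1_I-\delta e:|I|=m/2\}\big).$$

The single point $0$ is a $\delta$-approximation. Let $\pi$ be uniform on the weights $(2/m)\mathbf 1_J$ with $|J|=m/2$. The unique solution for such a weight is $\mathbf 1_{J^c}-\delta e$, and its regret at an independent weight $w'$ is $\langle w',\mathbf 1_{J^c}\rangle$. By Hoeffding's inequality for sampling without replacement, this is less than $1/4$ with probability at most $\exp(-m/16)$.

Thus polynomially many such solutions leave regret at least $1/4$ for almost every weight as $m\to\infty$, however small $\delta$ is. Algorithm 1 attains regret $O(\delta\ln m)$ for most weights at polynomial cost.

**A guarantee for every weight.** The exceptional set in Theorem 3.1 cannot be removed by enlarging the factor.

**Proposition 5.1.** *For all sufficiently large $m$ and every $T>0$, there is a box $\bar S$ with the following property. Every method of cost at most $\exp(m/30)$ fails, with probability at least $3/4$, to return a $4T$-approximation on some problem in $\mathcal P(m,m+1,4)$ with strongly convex $C^\infty$ objectives on $\bar S$.*

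*Proof.* Let $M>0$, and let $I$ be a uniformly random subset of $\{1,\dots,m\}$. Put

$$B=\{-Me_1,\dots,-Me_m\},\qquad v=M\mathbf 1_{I^c}-\frac{3M}m\mathbf 1_I,\qquad V=(B\cup\{v\})+2e.$$

Condition (a) of Lemma 4.1 holds surely with $H=2$. For (b), it suffices that $\langle w,v\rangle\ge-M\max_iw_i$. This always holds if $\max_iw_i\ge3/m$. Otherwise $\|w\|^2\le3/m$, and Hoeffding's inequality gives $\langle w,\mathbf 1_{I^c}\rangle\ge1/4\ge3/m$ except with probability at most $\exp(-m/24)$. In that case $\langle w,v\rangle\ge0$. We may therefore take $\beta=\exp(-m/24)$.

By Lemma 4.2, with probability tending to one, all returned points have their objective vectors in $B^+$. Also $|I|\ge2m/5$ with probability tending to one. At the weight $w=\mathbf 1_I/|I|$, each returned point then has weighted value at least $-5M/(2m)$. Lemma 4.1(i) gives $\varphi(w)\le-3M/m+3$. The regret is at least $M/(2m)-3$, which exceeds $4T$ for large $M$. Averaging over $I$ completes the proof. $\square$
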